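# Near-Optimal Amplification for Coin-Flipping Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to one logarithmic factor, how many samples a coin-flipping neural network (CFNN) of a given size and depth needs. Sieradzki, Hodos, Yehuda and Schuster proved that a small network with randomly generated weights can classify the sign of a Lipschitz function by majority vote. Their theorem bounds neither the number of votes nor the size of the generator. We show that for classes at distance $\delta$ in the unit ball of $\mathbb R^d$, $d\ge2$, a ReLU network with $W$ parameters and $L$ hidden layers succeeds with
$$O_{d,L}\Big(\max\Big\{1,\ \frac{\delta^{-d}}{W},\ \frac{\delta^{-(d+1)}}{W^{1+\lceil L/2\rceil}}\Big\}\Big)$$
votes. No generator improves this worst-case bound by more than a factor $O(\log(1/\delta))$. Our generator is a finite ReLU network of near-minimal size. We also give an explicit distribution of hyperplanes that reduces the base network of the original theorem from $2d+1$ neurons to one.

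## 1. Introduction

Randomized algorithms often replace one expensive computation by many cheap ones. If a cheap procedure returns the right bit with probability $(1+\alpha)/2$, then the majority of about $\alpha^{-2}$ runs is reliable. Whether this is worthwhile depends on $\alpha$.

Sieradzki et al. (2022) applied this principle to neural networks. A *generator* turns noise into weights for a *base network*, and the outputs of independent samples are put to a vote. Their main theorem says that, on the real line, a single linear neuron with a suitable generator classifies the sign of any Lipschitz function. In $\mathbb R^d$ they use a base network of $2d+1$ neurons, and they report that they could not find a suitable distribution of hyperplanes.

That theorem guarantees only $\alpha>0$. We find the best worst-case value of $\alpha$, up to a logarithm, for base networks of every size and every fixed depth (Table 1).

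**Table 1.** Samples that suffice when the classes are at distance $\delta$. Constants depending on $d$ and $L$ are omitted. The last two rows are optimal up to a factor $\log(1/\delta)$.

| Result | Base network | Samples |
|---|---|---|
| Sieradzki et al. (2022) | $2d+1$ neurons | no bound |
| From Alon et al. (2023), Mao et al. (2024) | one neuron | $\delta^{-(d+1)}$ |
| The same, with votes grouped | size $W\le\delta^{-d}$ | $\delta^{-(d+1)}/W$ |
| **Theorem 4.1** | size $W\le\delta^{-1/\lceil L/2\rceil}$ | $\delta^{-(d+1)}/W^{1+\lceil L/2\rceil}$ |
| **Theorem 4.1** | $\delta^{-1/\lceil L/2\rceil}\le W\le\delta^{-d}$ | $\delta^{-d}/W$ |

### 1.1. Related Work

**Boosting and Discrepancy.** On a finite set, the best $\alpha$ equals the weak-learning edge of boosting, by the minimax theorem. Alon et al. (2023), building on discrepancy theory (Alexander, 1990), show that the worst-case edge of halfspaces on $P$ evenly spread points has order $P^{-1/2-1/(2d)}$. Their bound in terms of VC dimension also shows that the term $\delta^{-d}/W$ is necessary up to logarithms. Our lower bound uses the pairing argument of Matoušek et al. (1993).

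**Shallow Networks.** E and Wojtowytsch (2020a) separate bounded classes at positive distance by an infinitely wide shallow network. Mao et al. (2024), following Ongie et al. (2020), use the Radon transform to write functions in $H^{(d+1)/2}$ as signed mixtures of halfspaces. Applied to smoothed labels, their results give $\alpha\gtrsim\delta^{(d+1)/2}$ for one neuron, and also a deterministic network of size $O(\delta^{-d})$. The two ends of our tradeoff therefore follow from known results, and our contribution is the range between them. Lemma 4.3 is their computation, specialized to odd dimension.

**Depth and Oscillation.** We use the sawtooth compositions of Telgarsky (2016), arranged in a multiscale embedding in the spirit of Assouad (1983). The bound $O(W^{\lceil L/2\rceil})$ on the number of linear pieces is due to Gribonval et al. (2022). Counting activation patterns layer by layer goes back to Bartlett et al. (1998).

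**Memorization and Random Layers.** Work on memorization asks for the smallest deterministic network that fits separated points (Vardi et al., 2022; Yang and Yang, 2026). Work on random layers asks how wide one random network must be to make two classes linearly separable (Dirksen et al., 2022; Liu and Yang, 2026). In both settings a single network must solve the task. Our base networks are usually far too small to do so.

### 1.2. Our Contribution

We construct a random hyperplane whose vote is biased inside a given ball and exactly fair outside it (Section 3). This gives a one-neuron CFNN on all of $\mathbb R^d$, under the hypothesis of Sieradzki et al. We also show that this hypothesis is necessary up to a null set.

Our main result is the tradeoff between size, depth and samples (Section 4). Its key step is a random thin slab that has a large signal-to-noise ratio at every input at once.

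Finally, we show that a generator of size $O(\delta^{-d}\log(1/\delta))$ attains the tradeoff. At fixed depth and with polynomially many samples, size $\Omega(\delta^{-d}/\log(1/\delta))$ is necessary.

## 2. Coin-Flipping Neural Networks

An *architecture* is a layered acyclic graph with ReLU hidden units and affine outputs. Edges may skip layers. Its *size* is its number of parameters: one weight per edge and one bias per non-input unit.

A base network $N(x;\theta)$ returns the sign of its single output, where $\operatorname{sgn}0=1$. A linear classifier $\operatorname{sgn}(w\cdot x-b)$ is a base network of size $d+1$. A CFNN is a random classifier $h(x)=N(x;G(r))$, where $r\sim\zeta$ and the generator $G$ outputs all parameters of $N$.

A *task* is a function $f:X\to\{-1,1\}$ with $\emptyset\ne X\subseteq\mathbb R^d$. The hypothesis of Sieradzki et al. is that $fg>0$ on $X$ for some Lipschitz $g:\mathbb R^d\to\mathbb R$. This is equivalent to continuity of $f$ on $X$: for nonconstant continuous $f$, take $g=\operatorname{dist}(\cdot,f^{-1}(-1))-\operatorname{dist}(\cdot,f^{-1}(1))$.

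**Definition 2.1 (Separated Task).** A task is *$\delta$-separated* if $X$ lies in the closed unit ball and points with different labels are at distance at least $\delta$.

The set $X$ may be infinite. For example, if $g$ is $K$-Lipschitz, then $\operatorname{sgn}g$ is $\delta$-separated on $\{x:\|x\|\le1,\ |g(x)|\ge K\delta/2\}$.

Throughout, $c$ and $C$ are positive constants that depend only on $d$ and $L$ and may change from line to line.

### 2.1. Amplification

**Definition 2.2 (Advantage).** The *advantage* of a random classifier $h$ at $x\in X$ is
$$\operatorname{adv}(x)=\mathbb E[f(x)h(x)]=2\Pr[h(x)=f(x)]-1 .$$
If it is positive on all of $X$, then $h$ *classifies $f$ in probability*.

If $\operatorname{adv}(x)\ge\alpha>0$, Hoeffding's inequality shows that the majority of $n$ samples errs or ties with probability at most $e^{-n\alpha^2/2}$. If $\operatorname{adv}(x)\le\alpha$, Pinsker's inequality shows that the majority, with fair tie-breaking, is correct with probability at most $\frac12+\alpha\sqrt{n/2}$. So the number of samples needed for success probability $2/3$ has order $\operatorname{adv}(x)^{-2}$.

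## 3. Classification with One Neuron in $d$ Dimensions

For $x\in X$, let $\rho(x)$ be the minimum of $1$ and the distance from $x$ to the opposite class.

**Theorem 3.1.** *Let $d\ge1$ and let $f$ be a task on $X\subseteq\mathbb R^d$.*

*(a) If $f$ is continuous, a random linear classifier classifies $f$ in probability.*

*(b) If also $X$ lies in the unit ball, the classifier can be chosen so that $\operatorname{adv}(x)\ge c\,\rho(x)^{(d+1)/2}$ for all $x\in X$.*

*(c) If a random linear classifier classifies $f$ in probability, then $f$ is continuous at every point of $X$ outside a Lebesgue-null set.*

Part (b) is proved in Appendix A. For (a), fix an odd $D=2\nu+1\ge\max\{d,3\}$ and regard $\mathbb R^d$ as a subspace of $\mathbb R^D$. Let $u$ be uniform on the sphere $\mathbb S^{D-1}$. Independently, let
$$\xi=(-1)^\nu\cos(2\pi J/D),\qquad J\text{ uniform on }\{0,\dots,D-1\}.$$
By rotation invariance, $\mathbb E\operatorname{sgn}(u\cdot z+\xi)=\kappa(\|z\|)$ for some function $\kappa$.

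**Lemma 3.2.** *We have $\kappa(y)>0$ for $0\le y<1$, and $\kappa(y)=0$ for $y\ge1$.*

The proof uses vanishing moments, which E and Wojtowytsch (2020b) used to build rapidly decaying averages of neurons.

*Proof.* For odd $i<D$, the function $\cos^i$ has only odd frequencies, all smaller than $D$ in absolute value. Hence $\mathbb E\xi^i=0$.

A coordinate of $u$ has density $c_D(1-s^2)_+^{\nu-1}$. For $y>0$ this gives $\kappa(y)=2c_D\,\mathbb E\int_0^{\xi/y}(1-s^2)_+^{\nu-1}ds$. Since $\xi\ne0$, the function $\kappa$ is continuous on $[0,\infty)$. It tends to $0$ at infinity, and outside a finite set
$$\kappa'(y)=-2c_D\,y^{-2\nu}\,\mathbb E\big[\xi\,(y^2-\xi^2)_+^{\nu-1}\big].$$

The variable $\xi$ takes $\nu+1$ values $\xi_j$. Their squares are distinct, and the largest square is $1$. Place the nonzero weight $\xi_j\Pr[\xi=\xi_j]$ at the knot $\xi_j^2$. By the moment identities, these weights annihilate all polynomials of degree less than $\nu$. They are therefore a nonzero multiple of the weights of the $\nu$-th divided difference.

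So the last expectation is a nonzero multiple of the B-spline with knots $\xi_j^2$, evaluated at $y^2$. A B-spline is positive strictly between its extreme knots and zero beyond them (Curry and Schoenberg, 1966). Thus $\kappa$ is constant on $[0,\min_j|\xi_j|]$, strictly monotone from there to $1$, and zero from $1$ on.

Finally, $\cos(2\pi J/D)$ is positive for exactly $2\lfloor D/4\rfloor+1$ values of $J$. This gives $\kappa(0)=1/D>0$. ∎

*Proof of Theorem 3.1(a) and (c).* Let $g$ be $K$-Lipschitz with $fg>0$ on $X$ and $K>0$. Draw $t$ independently from any distribution with full support on $\mathbb R^d$, and set
$$h(x)=\operatorname{sgn}\big(K\,u\cdot(x-t)+\xi\,g(t)\big).$$
This is a linear classifier whose generator evaluates $g$ once.

Fix $x\in X$ and condition on $t$. If $g(t)=0$, then $t\ne x$ and the mean of $h(x)$ is $0$. Otherwise the mean is
$$\operatorname{sgn}(g(t))\;\kappa\big(K\|x-t\|/|g(t)|\big).$$
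This is nonzero exactly when $K\|x-t\|<|g(t)|$. That inequality forces $g(t)$ and $g(x)$ to have the same sign, and it holds for all $t$ near $x$. Hence $\operatorname{adv}(x)>0$, which proves (a).

For (c), Fubini's theorem gives $\Pr[w\ne0,\ w\cdot x=b]=0$ for almost every $x$. At such a point $x\in X$, the function $\mathbb Eh$ is nonzero, and it is continuous by dominated convergence. Its sign is therefore constant near $x$, and this sign equals $f$ on $X$. ∎

## 4. CFNNs with Finite Generators

**Theorem 4.1.** *Let $d\ge2$, $L\ge1$, $W\ge d+1$ and $0<\delta\le1/2$. Put*
$$n^*=\max\Big\{1,\ \frac{\delta^{-d}}{W},\ \frac{\delta^{-(d+1)}}{W^{1+\lceil L/2\rceil}}\Big\}.$$

*(a) There are a base architecture of size at most $W$ with at most $L$ hidden layers, and a generator architecture of size at most $C\delta^{-d}\log(1/\delta)$ with one hidden layer, with the following property. For every $\delta$-separated task and every atomless distribution $\zeta$ on $\mathbb R$, some choice of generator parameters gives*
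$$\operatorname{adv}(x)\ge c/\sqrt{n^*}\qquad\text{for all }x\in X.$$

*(b) There is a $\delta$-separated task on which every distribution over base networks of size at most $W$ with at most $L$ hidden layers has*
$$\operatorname{adv}(x)\le C\sqrt{\log(1/\delta)/n^*}\qquad\text{for some }x\in X.$$

*(c) Fix any base and generator architectures with at most $L$ hidden layers each, and any noise distribution on any Euclidean space. Suppose that for every $\delta$-separated task, some generator parameters give advantage at least $\alpha>0$ on all of $X$. Then the generator has size at least $c\,\delta^{-d}/\log(1/(\alpha\delta))$.*

By Section 2.1, $Cn^*$ samples always suffice, and $cn^*/\log(1/\delta)$ are sometimes necessary.

The idea behind (a) is that a hyperplane votes at every input, and most of its votes are noise. A thin slab can carry the same signal while abstaining on most inputs. A network that adds up $k$ slabs then gains a factor $k$ in advantage, rather than $\sqrt k$, until the slabs begin to overlap. The earlier layers stretch the input so that the classes lie further apart.

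The difficulty is that the slabs may all pass near one input, which then receives too much noise. We remove this obstacle by strengthening the signal at such inputs.

**Why separation is assumed.** A finite ReLU generator cannot handle every continuous task. Take $d=1$, a linear base classifier and a scalar Gaussian $r$. Since $G$ has finitely many affine pieces, $\mathbb Eh(x)$ is real analytic outside a finite set. Its sign changes can therefore accumulate at only finitely many points. But the sign changes of the Lipschitz function $\sin^2(x)\sin(1/\sin x)$ accumulate at every multiple of $\pi$. So an exact sampler, as in Theorem 3.1 or in Sieradzki et al., cannot always be replaced by such a network.

We now construct the slab. Let $\lambda\le\lceil L/2\rceil$ and $q$ be positive integers with $q^\lambda\delta\le1$. Put
$$m=q^{\lambda-1},\qquad \eta=\frac{m\delta}{6\sqrt d},\qquad \tau(t)=\operatorname{dist}(t,2\mathbb Z).$$
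Let $\Phi:\mathbb R^d\to\mathbb R^D$ have the coordinates
$$x_i,\qquad \tau(q^jx_i),\qquad \tau(q^jx_i+\tfrac12)\qquad(1\le i\le d,\ 1\le j<\lambda),$$
padded with zeros so that $D$ is the least possible odd number with $D\ge3$. The next two lemmas are proved in Appendix A.

**Lemma 4.2.** *For a $\delta$-separated task:*

*(i) If $f(x)\ne f(x')$, then $\|\Phi(x)-\Phi(x')\|\ge3\eta$.*

*(ii) If points $z_j\in\Phi(X)$ are pairwise at distance at least $\eta$, then there are at most $C\delta^{-d}$ of them, and for each $j$*
$$\sum_i\min\{1,\ \eta/\|z_i-z_j\|\}\le C\eta\,\delta^{-d}.$$

Fix a smooth $\varphi:\mathbb R^D\to[0,1]$ that equals $1$ on $B(0,1)$ and vanishes outside $B(0,2)$. For functions of $(u,s)\in\mathbb S^{D-1}\times\mathbb R$, norms and inner products refer to the uniform probability measure in $u$ and Lebesgue measure in $s$.

**Lemma 4.3.** *Let $D\ge3$ be odd and let $F(z)=\sum_jb_j\,\varphi((z-z_j)/r_j)$ be a finite sum. Suppose the balls $B(z_j,2r_j)$ lie in $B(0,C)$ and cover each point at most $C$ times. Then there is a smooth real function $\phi_u(s)$, linear in $F$ and supported in $|s|\le C$, such that*
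$$F(z)=\mathbb E_u\,\phi_u(u\cdot z),\qquad \|\phi\|_2^2\le C\sum_jb_j^2r_j,\qquad \|\phi'\|_2^2\le C\sum_jb_j^2/r_j,$$
*where $\phi'$ is the derivative in $s$.*

**Theorem 4.4.** *For every $\delta$-separated task there is a random signed slab*
$$Y(x)=\sigma\,\mathbf 1[\,s\le u\cdot\Phi(x)\le s'\,],\qquad\sigma\in\{-1,1\},$$
*such that $p(x)=\mathbb E[f(x)Y(x)]$ and $v(x)=\Pr[Y(x)\ne0]$ satisfy*
$$p(x)\ge c\sqrt{m\,\delta^{d+1}},\qquad p(x)^2\ge c\,\delta^d\,v(x)\qquad\text{for all }x\in X.$$
*Moreover, the probability that $u\cdot\Phi(x)$ is within $\epsilon$ of $s$ or $s'$ tends to $0$ with $\epsilon$, uniformly in $x$.*

*Proof.* Choose a maximal set of points $z_j=\Phi(x_j)$, $x_j\in X$, at pairwise distance at least $\eta$. For a real vector $a=(a_j)$, define
$$F_a(z)=\sum_jf(x_j)\,a_j\,\varphi\big((z-z_j)/\eta\big).$$
The supports have bounded overlap. Let $\phi$ be given by Lemma 4.3, and put
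$$Q_a(u,s)=|\phi_u(s)|/\eta+|\phi_u'(s)|.$$
Since $Q_a$ is supported in $|s|\le C$,
$$\|Q_a\|_1\le C\|Q_a\|_2\le C\eta^{-1/2}\|a\|_2. \tag{1}$$

*Measuring the noise.* Let $\chi_j(u,s)=\mathbf 1[\,|s-u\cdot z_j|\le2\eta\,]$ and $(Ta)_j=\langle Q_a,\chi_j\rangle$. A coordinate of $u$ has bounded density because $D\ge3$. Hence
$$\langle\chi_i,\chi_j\rangle\le4\eta\Pr_u\big[|u\cdot(z_i-z_j)|\le4\eta\big]\le C\eta\min\{1,\eta/\|z_i-z_j\|\}.$$
By Lemma 4.2(ii), the Gram matrix of the $\chi_j$ has row sums at most $C\eta^2\delta^{-d}$. The same bound holds for its operator norm. Together with (1), this gives
$$\|Ta\|_2\le B\|a\|_2,\qquad B=C\sqrt{\eta\,\delta^{-d}}.$$

*Choosing the amplitudes.* We use the iteration of Rubio de Francia (1984). With $\mathbf 1$ the all-ones vector, set
$$a=\sum_{l\ge0}(2B)^{-l}\,T^l\mathbf 1 .$$
Each coordinate of $T$ is a seminorm on a finite-dimensional space, so it is subadditive over this convergent series. Therefore
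$$a_j\ge1,\qquad (Ta)_j\le2Ba_j,\qquad \|a\|_2\le2\|\mathbf 1\|_2\le C\delta^{-d/2}. \tag{2}$$
Fix this $a$ and write $Q=Q_a$. By (1) and (2), $\|Q\|_1\le C(\eta\delta^d)^{-1/2}$.

*Sampling the slab.* Draw $(u,s)$ with density $Q/\|Q\|_1$. With probability $|\phi_u(s)|/(\eta Q(u,s))$, take $\sigma=\operatorname{sgn}\phi_u(s)$ and $s'=s+\eta$. Otherwise take $\sigma=\operatorname{sgn}\phi'_u(s)$ and $s'$ uniform on $[s,s+\eta]$. The last assertion of the theorem holds because $Q$ is bounded.

Fix $x\in X$, and write $z=\Phi(x)$ and $t=u\cdot z$. Then
$$\|Q\|_1\,\mathbb EY(x)=\mathbb E_u\int_{t-\eta}^{t}\Big(\frac{\phi_u(s)}\eta+\phi_u'(s)\,\frac{s+\eta-t}\eta\Big)ds=\mathbb E_u\phi_u(t)=F_a(z),$$
because the integrand is the derivative in $s$ of $\phi_u(s)(s+\eta-t)/\eta$.

By maximality, $\|z-z_j\|<\eta$ for some $j$. By Lemma 4.2(i), every bump that is nonzero at $z$ has sign $f(x)$. Hence
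$$p(x)\ge a_j/\|Q\|_1\ge c\sqrt{\eta\,\delta^d}\ge c\sqrt{m\,\delta^{d+1}}.$$
If $Y(x)\ne0$, then $|s-u\cdot z_j|\le2\eta$. So $v(x)\le(Ta)_j/\|Q\|_1\le2Ba_j/\|Q\|_1$, and
$$\frac{p(x)^2}{v(x)}\ge\frac{a_j}{2B\|Q\|_1}\ge c\,\delta^d .\qquad∎$$

Appendix B turns this slab into a base network and a generator, which proves Theorem 4.1(a). Appendix C proves (b) and (c).

### 4.1. Network Size vs. Number of Samples Tradeoff

The base network performs on the order of
$$Wn^*=\max\big\{W,\ \delta^{-d},\ \delta^{-(d+1)}/W^{\lceil L/2\rceil}\big\}$$
operations per input, summed over all samples. This count omits the generator, which does not see the input and can be run in advance.

The total is smallest, namely $\delta^{-d}$, when $\delta^{-1/\lceil L/2\rceil}\le W\le\delta^{-d}$. A correct deterministic network has advantage $1$, so by (b) it needs size $c\delta^{-d}/\log(1/\delta)$ in the worst case. Amplification thus shrinks the base network to size $\delta^{-1/\lceil L/2\rceil}$, with an exponent independent of $d$, at no more than a logarithmic cost in total work. Smaller networks must pay more. Depth helps only in steps of two: a second hidden layer leaves the exponents unchanged, while a third improves them.

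Sieradzki et al. suggest trading the complexity of the base network against that of the generator. Parts (a) and (c) show that, in the worst case, at fixed depth and with polynomially many samples, the generator needs about $\delta^{-d}$ parameters whatever the size of the base network. Their conjecture counts neurons and concerns individual tasks, and we do not settle it.

## 5. Conclusion

One random neuron suffices in every dimension. For larger base networks we found the number of samples up to one logarithmic factor, and attained it with a finite generator of near-minimal size. Closing the logarithmic gap remains open, as does the dependence of the constants on $d$ and $L$. Our lower bound on samples concerns majority voting, and other aggregation rules may obey a different tradeoff.

## A. Proofs of Lemmas 4.2 and 4.3 and Theorem 3.1(b)

*Proof of Lemma 4.2.* The map $t\mapsto(\tau(t),\tau(t+\frac12))$ traverses a square at speed $\sqrt2$ with period $2$. So the images of $t$ and $t'$ are at distance at least $\frac12\operatorname{dist}(t-t',2\mathbb Z)$.

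(i) Let $\epsilon=\|\Phi(x)-\Phi(x')\|$. If $\epsilon\ge1/(2q)$, then $\epsilon\ge m\delta/2\ge3\eta$.

Otherwise we claim that $q^j|x_i-x_i'|\le2\epsilon$ for $0\le j<\lambda$. This is clear for $j=0$. If it holds for $j-1$, then $q^j|x_i-x_i'|\le2q\epsilon<1$. This number therefore equals its distance to $2\mathbb Z$, which is at most $2\epsilon$. Taking $j=\lambda-1$ gives $\delta\le\|x-x'\|\le2\sqrt d\,\epsilon/m$, that is, $\epsilon\ge3\eta$.

(ii) Write $z_j=\Phi(x_j)$. The map $\Phi$ is $\sqrt{2\lambda}\,m$-Lipschitz. So the open balls of radius $\eta/(2\sqrt{2\lambda}\,m)=c\delta$ about the $x_j$ are disjoint. They lie in $[-2,2]^d$, which bounds their number by $C\delta^{-d}$.

Fix $j$ and $t\ge\eta$. The balls with $\|z_i-z_j\|\le t$ lie in
$$\{x\in[-2,2]^d:\|\Phi(x)-z_j\|\le2t\}.$$
On this set each coordinate $y$ of $x$ is confined to a set of measure at most $Ct$. This follows from the feature $\tau(my)$ if $\lambda>1$, and from the feature $y$ if $\lambda=1$. Hence at most $C(t/\delta)^d$ indices satisfy $\|z_i-z_j\|\le t$. Summing over $t=2^l\eta\le4\sqrt D$, $l\ge0$, and using $d\ge2$,
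$$\sum_i\min\{1,\eta/\|z_i-z_j\|\}\le C\sum_t\frac\eta t\Big(\frac t\delta\Big)^d\le C\eta\,\delta^{-d}.\qquad∎$$

*Proof of Lemma 4.3.* Let $D=2\nu+1$, let $\omega$ be the area of $\mathbb S^{D-1}$, and define
$$\phi_u(s)=\frac\omega2\int_{\mathbb R}\hat F(yu)\,y^{2\nu}e^{2\pi iys}\,dy .$$
Fourier inversion in polar coordinates gives $F(z)=\mathbb E_u\phi_u(u\cdot z)$.

The function $y\mapsto\hat F(yu)$ is the Fourier transform of $s\mapsto\int_{u\cdot z=s}F$. So $\phi_u$ is a real multiple of the $2\nu$-th derivative of this hyperplane integral. In particular it is real, smooth and supported in $|s|\le C$.

For $l=0,1$, Plancherel's theorem and polar coordinates give
$$\|\phi^{(l)}\|_2^2=C\int_{\mathbb R^D}|\hat F(y)|^2\|y\|^{2\nu+2l}dy=C\|\nabla^{\nu+l}F\|_{L^2(\mathbb R^D)}^2 .$$
By bounded overlap and scaling, the right side is at most $C\sum_jb_j^2r_j^{D-2\nu-2l}=C\sum_jb_j^2r_j^{1-2l}$. ∎

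*Proof of Theorem 3.1(b).* We use a Whitney-type cover. The function $\rho$ is positive and $1$-Lipschitz on $X$. Choose a maximal family of disjoint open balls $B(x_j,\rho(x_j)/20)\subset\mathbb R^d$ with $x_j\in X$, and put $r_j=\rho(x_j)/8$. The family is countable, and $\sum_jr_j^d\le C$ by volume.

Now work in $\mathbb R^D$, with $D$ as in Section 3. If $B(x_i,2r_i)$ meets $B(x_j,2r_j)$, then $r_i/r_j\in[3/5,5/3]$. Comparing the volumes of the disjoint balls shows that these larger balls have bounded overlap.

For $x\in X$, maximality gives a $j$ with $\|x-x_j\|<(\rho(x)+\rho(x_j))/20$. It follows that $\|x-x_j\|\le r_j$ and $r_j\ge\rho(x)/9$. Define
$$F(z)=\sum_jf(x_j)\,r_j^{(d+1)/2}\,\varphi\big((z-x_j)/r_j\big).$$
No bump reaches the opposite class, so $f(x)F(x)\ge(\rho(x)/9)^{(d+1)/2}$ on $X$.

Apply Lemma 4.3 to the partial sums of $F$ and to their differences. Since $\sum_jr_j^d\le C$, the corresponding functions $\phi'$ converge in $L^2$ to some $\psi$. They have a common bounded support, so they also converge in $L^1$, and $\|\psi\|_1\le C$.

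Each partial sum satisfies $\phi_u(t)=\frac12\int\phi_u'(s)\operatorname{sgn}(t-s)\,ds$. Passing to the limit, for every $x$,
$$F(x)=\tfrac12\,\mathbb E_u\int\psi(u,s)\operatorname{sgn}(u\cdot x-s)\,ds .$$
Draw $(u,s)$ with density $|\psi|/\|\psi\|_1$, and let $h(x)=\operatorname{sgn}\big(\psi(u,s)(u\cdot x-s)\big)$. Then $\mathbb Eh(x)=2F(x)/\|\psi\|_1$, which proves the claim. ∎

## B. Proof of Theorem 4.1(a)

### B.1. Voting with Abstentions

Let $\operatorname{sgn}_0$ be the sign function with $\operatorname{sgn}_0(0)=0$.

**Lemma B.1.** *Let $Y_1,\dots,Y_k\in\{-1,0,1\}$ be i.i.d., with mean $p>0$ and $\Pr[Y_i\ne0]=v$. Let $Z=\operatorname{sgn}_0(\sum_iY_i)$. Then*
$$\mathbb EZ\ge c\min\{1,\ kp,\ p\sqrt{k/v}\},\qquad(\mathbb EZ)^2\ge c\min\{1,\ kp^2/v\}\Pr[Z\ne0].$$

*Proof.* Let $e_j(\beta)$ be the expected value of $\operatorname{sgn}_0$ of a sum of $j$ independent signs of mean $\beta$. For $j=2i+1$,
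$$e_j'(\beta)=j\binom{2i}{i}4^{-i}(1-\beta^2)^i .$$
This is nonnegative, and it is at least $c\sqrt j$ for $0\le\beta\le j^{-1/2}$. Also $e_{2i+2}=e_{2i+1}$, since deleting a random vote from an even number of votes breaks ties fairly and changes no other outcome. Hence $e_j(\beta)\ge c\min\{1,\beta\sqrt j\}$ for all $j\ge1$ and $\beta\ge0$.

The number $J$ of nonzero $Y_i$ is binomial with mean $kv$, and $\mathbb EZ=\mathbb E\,e_J(p/v)$. The Paley–Zygmund inequality gives $\Pr[J>kv/2]\ge kv/(4+4kv)$.

If $kv\le1$, this yields $\mathbb EZ\ge ckp$, while $\Pr[Z\ne0]\le kv$. If $kv>1$, it yields $\mathbb EZ\ge c\min\{1,p\sqrt{k/v}\}$. Both claims follow in each case. ∎

### B.2. The Base Network

We construct a base architecture of size at most $\min\{W,Ck\}$, for some integer $1\le k\le\delta^{-d}$, and a random pair $(\theta^+,\theta^-)$ of its parameter vectors. Write
$$Z(x)=\tfrac12\big(N(x;\theta^+)+N(x;\theta^-)\big),\qquad\mu(x)=\mathbb E[f(x)Z(x)].$$
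The pair will satisfy, for all $x\in X$,
$$\mu(x)\ge c/\sqrt{n^*},\qquad\mu(x)^2\ge c\,k\delta^d\,\Pr[Z(x)\ne0]. \tag{3}$$

**The architecture.** Let $\lambda=\lceil L/2\rceil$ and suppose $q\le k$. On $[-2,2]$, the nonnegative function $t\mapsto\tau(qt)$ is computed by a layer of at most $Cq$ ReLUs followed by a layer with one ReLU.

Since $q$ is an integer, $\tau(q\tau(t))=\tau(qt)$. So $j$ such blocks, applied to $x_i$ or to $x_i+q^{-j}/2$, compute the features $\tau(q^jx_i)$ and $\tau(q^jx_i+\frac12)$. Thus $\Phi$ is computed on the unit ball with $2\lambda-2$ hidden layers and size at most $Cq$.

Add one hidden layer of $4k$ ReLUs reading $\Phi(x)$, and an output unit. The result has $2\lambda-1\le L$ hidden layers and size at most $C_1k$, where $C_1$ depends only on $d$ and $L$.

**The case $W\ge C_1$.** Put
$$k=\lfloor\min\{W/C_1,\ \delta^{-d}\}\rfloor,\qquad q=\lfloor\min\{k,\ \delta^{-1/\lambda}\}\rfloor .$$
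Draw $k$ independent slabs $Y_i$ from Theorem 4.4, and let $Z_0=\operatorname{sgn}_0(\sum_iY_i)$. Lemma B.1, applied to the variables $f(x)Y_i(x)$, gives the second inequality of (3) for $Z_0$. It also gives
$$\mathbb E[f(x)Z_0(x)]\ge c\min\{1,\ k\delta^d,\ k^2m\delta^{d+1}\}^{1/2}.$$

If $k\le\delta^{-1/\lambda}$, then $k^2m=k^{1+\lambda}$. Otherwise $km\delta\ge c$, so the third term is at least $c$ times the second. In both cases the minimum is at least $c\min\{1,k\delta^d,k^{1+\lambda}\delta^{d+1}\}$. This is at least $c/n^*$, because $k\ge c\min\{W,\delta^{-d}\}$. So (3) holds for $Z_0$.

Now replace the indicator of each interval $[s,s']$ by the trapezoid that equals $1$ on it and $0$ outside $[s-\epsilon,s'+\epsilon]$. A trapezoid is a linear combination of four ReLUs. Let $\theta^\pm$ compute the signed sum of the $k$ trapezoids, plus $\pm\frac12$.

Whenever all trapezoids agree with their indicators at $x$, we have $Z(x)=Z_0(x)$. By the last assertion of Theorem 4.4, this has probability tending to $1$ as $\epsilon\to0$, uniformly in $x$. For small $\epsilon$, (3) therefore holds for $Z$ with smaller constants.

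**The case $d+1\le W<C_1$.** Take $k=1$ and apply Theorem 4.4 with $\lambda=q=1$, so that $\Phi$ is linear. Let $\theta^+$ and $\theta^-$ be the linear classifiers
$$\operatorname{sgn}\big(\sigma(u\cdot\Phi(x)-s)\big),\qquad\operatorname{sgn}\big(\sigma(s'-u\cdot\Phi(x))\big).$$
For each $x$, their average equals $Y(x)$ almost surely. Here $n^*\ge c\delta^{-(d+1)}$, so (3) follows from Theorem 4.4.

### B.3. The Generator

We need two standard facts.

**Sign patterns** (Warren, 1968; Pollack and Roy, 1993). For $S\ge1$, a family of at most $SR$ polynomials of degree at most $\Delta\ge1$ in $R$ real variables has at most $(C_0\Delta S)^R$ sign vectors with entries in $\{-1,0,1\}$. Here $C_0$ is absolute.

We apply this layer by layer. Suppose a computation has $\ell$ layers, each with at most $SR$ pre-activations, and these are such polynomials once the signs in earlier layers are fixed. Then its number of sign patterns is at most
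$$(C_0\Delta S)^{R\ell}. \tag{4}$$

**Relative deviations** (Vapnik and Chervonenkis; see Boucheron et al., 2005, Theorem 5.1). Suppose a class of events has at most $\Pi$ traces on any $2M$ points, and put $\beta=\log(2\Pi)/M$. With positive probability, the frequencies in an i.i.d. sample of size $M$ satisfy, for all events $A$ in the class,
$$|\operatorname{freq}(A)-\Pr A|\le C\big(\sqrt{\beta\Pr A}+\beta\big).$$

Apply the second fact to samples of the pair $(\theta^+,\theta^-)$ and the events $\{Z(x)=1\}$ and $\{Z(x)=-1\}$, $x\in X$. By (4), with the coordinates of $x$ as the variables, we may take $\Pi=(CMk)^{d(L+1)}$. Choose
$$M=\lceil C_2\,\delta^{-d}\log(1/\delta)/k\rceil .$$
Then $\beta\le c_2k\delta^d$, where $c_2$ can be made as small as we wish by increasing the constant $C_2$.

Since $\Pr[Z(x)\ne0]\ge\mu(x)$, the second inequality of (3) gives $\mu(x)\ge ck\delta^d$. It also gives $\beta\Pr[Z(x)\ne0]\le Cc_2\,\mu(x)^2$. So both error terms are small multiples of $\mu(x)$.

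Hence there are $M$ pairs over which the average of $f(x)Z(x)$ is at least $\mu(x)/2$, for all $x\in X$ at once. The uniform distribution on their $2M$ parameter vectors has advantage at least $\mu(x)/2$.

Since $\zeta$ is atomless, for any $\epsilon\in(0,1)$ there are $2M$ disjoint compact intervals, each of mass $(1-\epsilon)/(2M)$. Let $G$ equal the $i$-th parameter vector on the $i$-th interval. Let it interpolate linearly between the intervals and be constant beyond them.

This function has at most $4M$ breakpoints. It is therefore a ReLU network with one hidden layer and size at most $CMk\le C\delta^{-d}\log(1/\delta)$. Its advantage is at least $(1-\epsilon)\mu(x)/2-\epsilon$, which is at least $c/\sqrt{n^*}$ for small $\epsilon$. Both architectures depend only on $d,L,W,\delta$. ∎

## C. Proof of Theorem 4.1(b) and (c)

Both claims are trivial when $\delta$ is bounded below by a constant, so assume $\delta\le1/(4\sqrt d)$. Let $H=2\lfloor1/(2\delta\sqrt d)\rfloor$ and $X=\delta\{0,\dots,H-1\}^d$. This grid has $P=H^d$ points, with $c\delta^{-d}\le P\le\delta^{-d}$. Every labeling of it is $\delta$-separated.

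### C.1. The Number of Samples

If $W\ge\delta^{-d}$, then $n^*=1$ and there is nothing to prove. Assume $W<\delta^{-d}$.

There are at most $(CW)^{CW}$ architectures of size at most $W$ with at most $L$ hidden layers. For each one, apply (4) to its evaluations on $X$, with the parameters as variables, $S=P$ and $\Delta=\ell=L+1$. In total, these networks realize at most $\exp(CW\log(1/\delta))$ labelings of $X$.

Next restrict a network to a line. Units not reachable from the inputs are constant and may be ignored. A sum of piecewise affine functions has at most as many pieces as its terms have in total, and a ReLU at most doubles the number of pieces. So the number of pieces of the output is at most $2^L$ times the number of input–output paths, unless there is no path and the output is constant.

A path is determined by its length, its input node and its even-numbered edges. There are at most $\lceil L/2\rceil$ such edges. Hence there are at most $d(L+1)W^{\lceil L/2\rceil}$ paths, and the label changes at most $CW^{\lceil L/2\rceil}$ times along the line.

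Split $X$ into pairs $(x_j,x_j')$ of neighbors along the $H^{d-1}$ grid lines parallel to the first axis. Any one of our networks $h$ gives different labels to at most
$$V=C\min\{\delta^{-d},\ W^{\lceil L/2\rceil}\delta^{-(d-1)}\}$$
pairs. Set $f(x_j)=\varepsilon_j$ and $f(x_j')=-\varepsilon_j$, with independent uniform signs $\varepsilon_j$. Then
$$\sum_{x\in X}f(x)h(x)=\sum_j\varepsilon_j\big(h(x_j)-h(x_j')\big).$$
By Hoeffding's inequality, this exceeds $t>0$ with probability at most $e^{-t^2/(8V)}$. A union bound over the realizable labelings gives one task $f$ such that, for every network $h$,
$$\frac1P\sum_{x\in X}f(x)h(x)\le\frac{C\sqrt{VW\log(1/\delta)}}{P}\le C\sqrt{\log(1/\delta)\,\min\{W\delta^d,\ W^{1+\lceil L/2\rceil}\delta^{d+1}\}} .$$
The left side is also at most $1$. Taking the expectation over any distribution of networks, the average of $\operatorname{adv}(x)$ over $X$ is at most $C\sqrt{\log(1/\delta)/n^*}$. This proves (b). ∎

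### C.2. The Size of the Generator

Let the generator have size $R$. Each of its outputs has a bias, so the base network also has size at most $R$. For each of the $2^P$ labelings of $X$, fix generator parameters that give advantage at least $\alpha$.

Draw $n=\lceil2\alpha^{-2}\ln(2P)\rceil$ independent noise values $r_1,\dots,r_n$. For each labeling, with probability at least $1/2$, a strict majority is correct at all $P$ points. So one fixed choice of $r_1,\dots,r_n$ works for at least $2^{P-1}$ labelings. As the generator parameters vary, the array
$$\big(N(x;G(r_i))\big)_{x\in X,\ i\le n}$$
therefore takes at least $2^{P-1}$ values.

Apply (4) with the $R$ generator parameters as variables, first to the layers of the generator and then to those of the base network. There are at most $2L+2$ layers. Each has at most $nPR$ pre-activations, of degree at most $(L+1)^2$. Hence
$$2^{P-1}\le(CnP)^{R(2L+2)} .$$
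Taking logarithms gives $R\ge c\,\delta^{-d}/\log(1/(\alpha\delta))$, which proves (c). ∎
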